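\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dlin}{D_{\mathrm{lin}}}
\newcommand{\Dall}{D_{\mathrm{all}}}
\newcommand{\Rst}{\cR^{\mathrm{stitch}}_{1,2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Stitching Bounds from Representation Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

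\begin{document}
\maketitle

\begin{abstract}
Model stitching feeds the representation of one network into the head of another through a linear map. Insulla, Huang and Rosasco bounded the resulting risk using the Lipschitz constant of the head and the trace of a residual covariance. We prove a stronger bound under the same hypotheses and show that it is optimal in two senses. For every Lipschitz head, it gives the worst case over data with a prescribed bound on the residual covariance, within a factor of four, and exactly for bias-free ReLU networks. For every centered Gaussian pair of representations, it gives the worst case over Lipschitz heads within a factor of four. In the Gaussian case the gain can be of the order of the width, and least squares stitching does not achieve it. We also determine, for every head and up to universal constants, the minimax error of learning a stitcher from $n$ pairs. Finally, we characterize the families of heads for which kernel alignment controls stitching independently of the width.
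\end{abstract}

\section{Introduction}

Pretrained networks are now routinely taken apart and reused, with the encoder of one system serving the decoder of another. This practice is encouraged by the observation that large models, even when trained on different modalities, develop similar representations \citep{huh}. It raises two quantitative questions. How much accuracy is lost when a representation is replaced by a similar one? How many paired examples does the replacement require?

Similarity is most often measured by kernel alignment \citep{cristianini,kornblith}, the cosine between the kernels induced by two representations $f_1$ and $f_2$. The cost of replacement is measured by stitching \citep{lenc,bansal,csiszarik}: the head $g$ of the second model is frozen and receives $Sf_1$ in place of $f_2$, for a matrix $S$. \citet[Theorem 1]{insulla} connected the two viewpoints. They proved that, if $g$ is $\kappa$-Lipschitz and the second model has squared risk $R_2$, then the best stitched model has risk
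\begin{equation}\label{eq:source}
\Rst\le R_2+\kappa^2\tilde A_2+2\kappa(\tilde A_2R_2)^{1/2},
\qquad \tilde A_2=\min_S\E\|f_2-Sf_1\|^2 .
\end{equation}
This bound charges every direction of the regression residual at the full Lipschitz constant. It presumes that the data distribution is known. Also, as its authors note, $\tilde A_2$ is not kernel alignment itself.

Related work addresses parts of the problem. \citet{harvey} and \citet{maystre} bound the error of orthogonal alignment by a distance between kernels. The bound of the latter is tight and grows like the square root of the width, so any stitching bound deduced from it does too. \citet{gulp} and \citet{harvey} relate similarity measures to the agreement of linear readouts. \citet{almudevar} describe stitching through usable information and show that exact representational similarity implies functional similarity. \citet{magen} bound the worst-case sample complexity of a Lipschitz function composed with a norm-bounded matrix. To our knowledge, no earlier result identifies the optimal stitching bound for an arbitrary given nonlinear head.

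Let $\Gamma_*$ be the second moment matrix of the regression residual, so that $\tilde A_2=\Tr\Gamma_*$. Our contributions are the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We strengthen \eqref{eq:source} under its own hypotheses (Theorem~\ref{thm:main}) and prove matching lower bounds.
\begin{itemize}[leftmargin=*]
\item The term $\kappa^2\Tr\Gamma_*$ can be replaced by a \emph{sensitivity profile} $\Phi(\Gamma_*)\le\kappa^2\Tr\Gamma_*$. For every head this is optimal within a factor of four, and for positively homogeneous heads it is exact (Theorem~\ref{thm:head}).
\item A Gaussian part of the residual can be simulated by the stitcher. For every centered nondegenerate Gaussian pair, the worst error over $\kappa$-Lipschitz heads with $t$ outputs has order $\kappa^2(\|\Gamma_*\|_{(t)}+\Tr\Gamma_*/d_1)$. Here $\|\cdot\|_{(t)}$ sums the $t$ largest eigenvalues and $d_1$ is the width of $f_1$ (Theorem~\ref{thm:gauss}).
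\end{itemize}
\item We extend the bound to learned stitchers and express it through kernel alignment.
\begin{itemize}[leftmargin=*]
\item For every head, the profile on the unit ball is the minimax error of learning a stitcher from $n$ pairs, up to universal constants (Theorem~\ref{thm:sample}).
\item Kernel alignment controls stitching uniformly over a family of heads if and only if their stitchers are uniformly learnable. Both hold if and only if the heads are uniformly close to functions of boundedly many linear coordinates (Theorem~\ref{thm:ka}).
\end{itemize}
\end{enumerate}

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:frame} relates kernel alignment to residuals and introduces the profile. Section~\ref{sec:stitch} states and proves the theorems, and Section~\ref{sec:conc} concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

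\paragraph{Setup}
The data are a random triple $(x_1,x_2,y)$ with $y\in\R^t$. For $q=1,2$ we abbreviate the representation $f_q(x_q)\in\R^{d_q}$ to $f_q$, and we put $d=d_2$. The vectors $f_1,f_2,y$ have finite second moments, and $\Sigma_q=\E f_qf_q^T$, $\Sigma_{1,2}=\E f_1f_2^T$. The \textbf{head} $g:\R^d\to\R^t$ is always $\kappa$-Lipschitz.

\paragraph{Notation}
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. For $\Gamma\succeq0$, $\|\Gamma\|_{(t)}$ is the sum of the $\min(t,d)$ largest eigenvalues. The closed unit ball of $\R^d$ is $\B$. For a random vector, $\Var X=\E\|X-\E X\|^2$.

\paragraph{Stitching error}
Let $R_2=\E\|g(f_2)-y\|^2$. This is the quantity $\cR_2(\mathcal H_2)$ of \citet{insulla} when $g\circ f_2$ minimizes the risk over its model class. For measurable $h:\R^{d_1}\to\R^t$, define the risk and the \textbf{discrepancy}
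\[
\cR(h)=\E\|h(f_1)-y\|^2,\qquad D(h)=\E\|h(f_1)-g(f_2)\|^2 .
\]
With $S$ ranging over $\R^{d\times d_1}$, put
\[
\Rst=\inf_S\cR(g\circ S),\qquad \Dlin=\inf_SD(g\circ S),\qquad \Dall=\inf_hD(h)\le\Dlin .
\]
Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\cR(h)\le\bigl(\sqrt{R_2}+\sqrt{D(h)}\bigr)^2 .
\end{equation}
If $\E[y\mid x_1,x_2]=g(f_2)$, then $D(h)$ equals the excess risk $\cR(h)-R_2$. Hence upper and lower bounds on $D$ are also bounds on the excess stitching risk.

\section{Alignment, Residuals and Heads}\label{sec:frame}

Our bounds have two ingredients: a matrix that describes the representations and a function that describes the head.

\subsection{Kernel alignment and the residual covariance}

The (uncentered) \textbf{residual covariance} of $S$ is
\[
\Gamma(S)=\E(f_2-Sf_1)(f_2-Sf_1)^T .
\]
The least squares stitcher $S_*=\Sigma_{1,2}^T\Sigma_1^\dagger$ satisfies $\Gamma_*:=\Gamma(S_*)\preceq\Gamma(S)$ for all $S$.

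Let $K_q(x,x')=\langle f_q(x_q),f_q(x_q')\rangle$, viewed as an element of $L^2$ of two independent data points. Whenever alignment is mentioned, both kernels are assumed nonzero. Their alignment is
\[
A=\frac{\langle K_1,K_2\rangle}{\|K_1\|\|K_2\|}=\frac{\|\Sigma_{1,2}\|_F^2}{\|\Sigma_1\|_F\|\Sigma_2\|_F}.
\]
The multiple of $K_1$ closest to $K_2$ is $aK_1$, at distance $\eps$, where
\[
a=A\|K_2\|/\|K_1\|,\qquad \eps=\|K_2\|\sqrt{1-A^2}.
\]

\begin{lem}\label{lem:ka}
We have $\|\Gamma_*\|_F\le\eps$. Moreover, some $S$ satisfies $\|S\|^2\le a$ and $\Gamma(S)\preceq\eps I$.
\end{lem}

Thus alignment controls the Frobenius norm of $\Gamma_*$, whereas \eqref{eq:source} uses the trace, which can be $\sqrt d$ times larger.

\subsection{The sensitivity profile of a head}

Let $\cZ$ be $\R^d$ or $\B$. A pair $(M,c)$ with $M\succeq0$ and $c\ge0$ is a \textbf{majorant} of $g$ on $\cZ$ if
\[
w(z,z'):=\|g(z)-g(z')\|^2\le(z-z')^TM(z-z')+c\qquad\text{for all }z,z'\in\cZ .
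\]
The \textbf{sensitivity profile} of $g$ is
\[
\Phi_\cZ(\Gamma)=\inf\{\Tr(M\Gamma)+c:\ (M,c)\text{ is a majorant on }\cZ\},\qquad\Gamma\succeq0 .
\]
We write $\Phi=\Phi_{\R^d}$ and $\varphi(\tau)=\Phi_\B(\tau I)$. Since $(\kappa^2I,0)$ is a majorant, $\Phi_\cZ(\Gamma)\le\kappa^2\Tr\Gamma$. The profile is nondecreasing and concave and vanishes at $0$. Therefore
\begin{equation}\label{eq:scale}
\Phi_\cZ(\lambda\Gamma)\le\lambda\Phi_\cZ(\Gamma)\quad(\lambda\ge1),\qquad \varphi(\tau+\tau')\le\varphi(\tau)+\varphi(\tau').
\end{equation}

\paragraph{Network heads}
If $g(z)=\tilde g(Wz)$ with $\tilde g$ being $L$-Lipschitz, then $(L^2W^TW,0)$ is a majorant. Next let $g(z)=\sum_ju_j\psi_j(\langle v_j,z\rangle)$, with $1$-Lipschitz activations $\psi_j$, nonzero $v_j$, and path norm $B=\sum_j\|u_j\|\|v_j\|$. By Cauchy--Schwarz, $(M,0)$ is a majorant for
\begin{equation}\label{eq:path}
M=B\sum_j\frac{\|u_j\|}{\|v_j\|}v_jv_j^T,\qquad \Tr M=B^2 .
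\end{equation}
In particular $\Phi(\Gamma)\le B^2\|\Gamma\|$, whatever the width.

\paragraph{Dual interpretation}
The profile is also the largest mean squared change in the output that a perturbation with given second moments can cause.

\begin{lem}\label{lem:dual}
For every $\Gamma\succeq0$,
\[
\Phi_\cZ(\Gamma)=\sup\bigl\{\E\,w(z,z'):\ \E(z-z')(z-z')^T\preceq\Gamma\bigr\},
\]
where the supremum is over finitely supported laws of $(z,z')$ on $\cZ\times\cZ$.
\end{lem}

This is an instance of classical moment duality \citep{isii}. For $c=0$, majorants are akin to Pietsch domination for Lipschitz maps \citep{farmer,chen}. For the sample lower bound we need to replace the law by a list of prescribed length.

\begin{lem}\label{lem:select}
Let $\tau>0$, $0<v<\varphi(\tau)$, and let $N\ge1$ be an integer. There are $z_i,z_i'\in\B$, $i=1,\dots,N$, such that, with $e_i=(z_i-z_i')/2$,
\[
w(z_i,z_i')\ge v/2\quad\text{for all }i,\qquad \Bigl\|\sum_{i=1}^Ne_ie_i^T\Bigr\|\le\bigl(1+\sqrt{N\tau}\bigr)^2 .
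\]
\end{lem}

\section{Stitching: Optimal Error Bounds}\label{sec:stitch}

We first prove the population bound and its two converses. We then treat learned stitchers, and finally return to kernel alignment.

\subsection{Stitching error bounds with the residual covariance}

A stitcher can do more than predict $f_2$. If part of the residual is noise, the stitcher can produce noise with the same law by applying a random matrix to $f_1$. The quality of this imitation depends on
\[
\theta=\inf_{H\in\R^{d_1\times d_1}}\E\bigl(\|Hf_1\|-1\bigr)^2\in[0,1].
\]
We have $\theta=0$ if $f_1$ has constant nonzero norm, or if it has a constant nonzero coordinate, as in affine stitching.

\begin{thm}\label{thm:main}
Write $f_2=Sf_1+\xi+r$, possibly on an enlarged probability space, where $S$ is any matrix, $\xi\sim\cN(0,\Omega)$ is independent of $f_1$, and $\Omega\succeq0$ may be zero. Put
\[
\Lambda=\sqrt{\Phi(\E rr^T)}+\kappa\sqrt{2\|\Omega\|_{(t)}+\theta\Tr\Omega}.
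\]
Then $\Dlin\le\Lambda^2$ and $\Rst\le(\sqrt{R_2}+\Lambda)^2$. In particular, for every data distribution,
\begin{equation}\label{eq:main}
\Rst\le R_2+\Phi(\Gamma_*)+2\bigl(\Phi(\Gamma_*)R_2\bigr)^{1/2},\qquad\text{where }\Phi(\Gamma_*)\le\kappa^2\tilde A_2 .
\end{equation}
\end{thm}

\begin{proof}
We first show that, for fixed $u\in\R^d$ and $\rho\ge0$,
\begin{equation}\label{eq:poinc}
\Var g(u+\rho\xi)\le\kappa^2\rho^2\|\Omega\|_{(t)} .
\end{equation}
By continuity we may assume $\rho>0$ and $\Omega\succ0$, so that the Jacobian $J$ of $g$ at $u+\rho\xi$ exists almost surely. The Gaussian Poincar\'e inequality states that $\Var\psi(X)\le\E\|\nabla\psi(X)\|^2$ for a standard Gaussian vector $X$ and a real Lipschitz function $\psi$ \citep[see][Chapter 3]{blm}. Applied to each output coordinate, it bounds the variance in \eqref{eq:poinc} by $\rho^2\E\Tr(J^TJ\Omega)$. The matrix $J^TJ$ has rank at most $t$ and norm at most $\kappa^2$, which gives \eqref{eq:poinc}.

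Now fix $H$ and let $\rho=\|Hf_1\|$. Unless $\rho=0$ almost surely, multiply $H$ by $\E\rho/\E\rho^2$. This factor minimizes $\E(\rho-1)^2$ among multiples of $H$, and afterwards $\E\rho^2\le1$. Let $G\in\R^{d\times d_1}$ have independent standard Gaussian entries, independent of everything else, and set
\[
T=S+\Omega^{1/2}GH .
\]
Condition on $f_1$ and put $u=Sf_1$. Then $Tf_1$ has the law of $u+\rho\xi$ and is independent of $\xi$. Taking variances and means on the right over $\xi$ only, we get
\begin{align*}
\E\bigl[\|g(Tf_1)-g(u+\xi)\|^2\mid f_1\bigr]
&=\Var g(u+\rho\xi)+\Var g(u+\xi)\\
&\qquad+\bigl\|\E[g(u+\rho\xi)-g(u+\xi)]\bigr\|^2\\
&\le\kappa^2(\rho^2+1)\|\Omega\|_{(t)}+\kappa^2(\rho-1)^2\Tr\Omega .
\end{align*}
Average over $f_1$. By Fubini's theorem, some realization $T_0$ of $T$ satisfies
\[
\E\|g(T_0f_1)-g(Sf_1+\xi)\|^2\le\kappa^2\bigl(2\|\Omega\|_{(t)}+\E(\rho-1)^2\,\Tr\Omega\bigr).
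\]
Integrating the majorant inequality gives $\E\|g(Sf_1+\xi)-g(f_2)\|^2\le\Phi(\E rr^T)$. Minkowski's inequality and the infimum over $H$ yield $\Dlin\le\Lambda^2$, and \eqref{eq:mink} gives the risk bound. The choice $S=S_*$, $\Omega=0$ gives \eqref{eq:main}.
\end{proof}

\begin{rem}
Suppose $r=0$ and $\|Hf_1\|=1$ almost surely. The conditional identity in the proof then reads $\E_GD(g\circ T)=2\Dall$. So some linear stitcher is within a factor of two of the best measurable function of $f_1$. Replacing unresolved Gaussian inputs by an independent draw, and bounding the error by the Poincar\'e inequality, is a known device in dimension reduction \citep{zahm}. Here the draw is generated linearly from $f_1$.
\end{rem}

The special case \eqref{eq:main} is elementary. The next theorem shows that it is the best bound of its kind for each individual head.

\begin{thm}\label{thm:head}
Fix any head $g$, any $\Gamma\succeq0$ and any $R\ge0$. For every $0<v<\frac14\Phi(\Gamma)$ there is a finitely supported data distribution with $d_1=d$, $\Gamma_*\preceq\Gamma$ and $R_2=R$, such that
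\[
\cR(h)\ge R+v+2\sqrt{vR}\qquad\text{for every measurable }h .
\]
If $g(\lambda z)=\lambda g(z)$ for all $z$ and all $\lambda>0$, the same holds for every $0<v<\Phi(\Gamma)$.
\end{thm}

\begin{proof}
We prove the claim for all $0<v<\frac14\Phi(4\Gamma)$. This covers the first case by monotonicity. In the homogeneous case, apply a majorant $(M,c)$ to $(\lambda z,\lambda z')$, divide by $\lambda^2$, and let $\lambda\to\infty$. This shows that $(M,0)$ is also a majorant. Hence $\Phi(4\Gamma)=4\Phi(\Gamma)$, and the second case is covered too.

By Lemma~\ref{lem:dual}, choose a law of $(z,z')$ with $\E(z-z')(z-z')^T\preceq4\Gamma$ and $V:=\frac14\E w(z,z')\ge v$. With an independent uniform sign $\sigma$, define the \emph{midpoint pair}
\begin{equation}\label{eq:mid}
f_1=\frac{z+z'}2,\qquad f_2=f_1+\sigma\,\frac{z-z'}2,
\end{equation}
and take $x_q=f_q$. Given $(z,z')$, the vector $f_1$ is fixed, while $g(f_2)$ has mean $\bar g=(g(z)+g(z'))/2$ and variance $w(z,z')/4$. Thus every midpoint pair satisfies
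\begin{equation}\label{eq:midprop}
\E[f_2\mid f_1]=f_1,\qquad\Gamma(I)=\tfrac14\E(z-z')(z-z')^T,\qquad \Dall\ge\tfrac14\E w(z,z').
\end{equation}
In particular $\Gamma_*\preceq\Gamma$. Let $y=\bar g+(1+\beta)(g(f_2)-\bar g)$ with $\beta=\sqrt{R/V}$. Then $R_2=\beta^2V=R$. Conditioning on $(z,z')$ again, every $h$ has $\cR(h)\ge(1+\beta)^2V=(\sqrt R+\sqrt V)^2$.
\end{proof}

\begin{rem}
Bias-free ReLU networks of any depth are positively homogeneous. For each of them, the supremum of $\Rst$ over data with $\Gamma_*\preceq\Gamma$ and $R_2=R$ is therefore exactly $(\sqrt R+\sqrt{\Phi(\Gamma)})^2$ whenever $\Phi(\Gamma)>0$.
\end{rem}

Theorem~\ref{thm:head} fixes the head and varies the data. We now fix the data and vary the head, which tests the second term of $\Lambda$.

\begin{thm}\label{thm:gauss}
Let $(f_1,f_2)$ be centered and jointly Gaussian, with $m=\operatorname{rank}\Sigma_1\ge1$. Then $\frac1{2m+1}\le\theta\le\frac1m$ and, with $U=2\|\Gamma_*\|_{(t)}+\theta\Tr\Gamma_*$,
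\[
\tfrac14\kappa^2U\le\sup_g\Dlin\le\kappa^2U,
\]
where the supremum is over all $\kappa$-Lipschitz $g:\R^d\to\R^t$.
\end{thm}

\begin{proof}
The residual $\xi=f_2-S_*f_1$ has law $\cN(0,\Gamma_*)$ and is independent of $f_1$. The upper bound is Theorem~\ref{thm:main} with $r=0$.

Polar coordinates give $f_1=\chi\zeta$, where $\chi$ has the chi distribution with $m$ degrees of freedom and $\zeta$ is independent of $\chi$. Conditioning on $\zeta$,
\[
\E(\|Hf_1\|-1)^2\ge\min_\lambda\E(\lambda\chi-1)^2=\Var(\chi)/m,
\]
with equality for a multiple of $(\Sigma_1^\dagger)^{1/2}$. So $\theta=\Var(\chi)/m$. The Poincar\'e inequality gives $\Var\chi\le1$. Since $\E\chi^3=(m+1)\E\chi$, we have $\operatorname{Cov}(\chi,\chi^2)=\E\chi$. As $\Var(\chi^2)=2m$, Cauchy--Schwarz gives $m-\Var\chi=(\E\chi)^2\le2m\Var\chi$. This proves the bounds on $\theta$.

For the lower bound, rescale to $\kappa=1$ and call the supremum $\Delta$. First let $g$ return the coordinates along the top $\min(t,d)$ eigenvectors of $\Gamma_*$, padded with zeros. Since $\Gamma(S)\succeq\Gamma_*$ for all $S$, we get $\Delta\ge\|\Gamma_*\|_{(t)}$.

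Next let $Q$ be the orthogonal projection onto the orthogonal complement of the range of $S_*$, and let $g(z)=(\|Qz\|,0,\dots,0)$. Then $\|Qf_2\|=\|Q\xi\|$ is independent of $f_1$. With $\mu=\E\|Q\xi\|$, every $S$ satisfies
\[
D(g\circ S)=\Var\|Q\xi\|+\E(\|QSf_1\|-\mu)^2\ge\Var\|Q\xi\|+\theta\mu^2\ge\theta\Tr(Q\Gamma_*).
\]
The rank of $S_*$ is at most $m$, so $\Tr(Q\Gamma_*)\ge\Tr\Gamma_*-m\|\Gamma_*\|$. Because $\theta m\le1$, it follows that $\Delta\ge\theta\Tr\Gamma_*-\|\Gamma_*\|_{(t)}$. Adding three times the first lower bound gives $4\Delta\ge U$.
\end{proof}

\begin{rem}\label{rem:gap}
The gain over \eqref{eq:source} can be of the order of the width for all heads at once. Let $f_1$ be a centered nondegenerate Gaussian vector in $\R^m$, and let $f_2=(f_1,\xi)$ with $\xi\sim\cN(0,I_m/m)$ independent of $f_1$. Then $\tilde A_2=1$. For $R_2=0$, the bound \eqref{eq:source} is $\kappa^2$, while ours is at most $\kappa^2(2t+1)/m$. A better analysis of least squares cannot give this, since the head $g(z^{(1)},z^{(2)})=\kappa\|z^{(2)}\|$ has $D(g\circ S_*)=\kappa^2$.
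\end{rem}

\subsection{Stitching error bounds from samples}

Given $n\ge1$ independent copies $(f_1^i,f_2^i)$ of $(f_1,f_2)$ and $\alpha>0$, the \textbf{ridge stitcher} is
\[
\widehat S_\alpha=\Bigl(\sum_{i=1}^nf_2^i(f_1^i)^T\Bigr)\Bigl(\alpha I+\sum_{i=1}^nf_1^i(f_1^i)^T\Bigr)^{-1}.
\]
It uses neither labels nor the head. The next lemma is the leave-one-out bound for ridge regression \citep[cf.][]{zhang}, applied in every output direction.

\begin{lem}\label{lem:ridge}
If $\|f_1\|\le1$ almost surely, then for every $S$,
\[
\E\,\Gamma(\widehat S_\alpha)\preceq\Bigl(1+\frac1\alpha\Bigr)^2\Bigl(\Gamma(S)+\frac{\alpha}{n+1}SS^T\Bigr).
\]
\end{lem}

Let $\cP(\gamma,s)$ be the set of laws of $(f_1,f_2)$, with $d_1$ arbitrary, such that $\|f_1\|,\|f_2\|\le1$ and some $S$ has $\|S\|\le s$ and $\Gamma(S)\preceq\gamma I$. Define the minimax error
\[
\cE_n(\gamma,s)=\inf_{\hat h}\sup_{\cP(\gamma,s)}\E D(\hat h).
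\]
The infimum is over all, possibly randomized, rules that know $g$ and map $n$ pairs to a function $\hat h$. Labels equal to $g(f_2)$ plus independent noise of a fixed law would not help such a rule, since it can simulate them.

\begin{thm}\label{thm:sample}
The following hold for every head $g$ and every $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\|f_1\|\le1$, then for every $S$ and $\alpha>0$,
\[
\E D(g\circ\widehat S_\alpha)\le\Bigl(1+\frac1\alpha\Bigr)^2\,\Phi\Bigl(\Gamma(S)+\frac\alpha{n+1}SS^T\Bigr).
\]
\item For all $\gamma\ge0$ and $s\ge3$,
\[
\frac1{400}\,\varphi\Bigl(\gamma+\frac{s^2}n\Bigr)\le\cE_n(\gamma,s)\le4\,\varphi\Bigl(\gamma+\frac{s^2}n\Bigr).
\]
\end{enumerate}
\end{thm}

\begin{proof}
For a majorant $(M,c)$ on $\R^d$ we have $D(g\circ\widehat S_\alpha)\le\Tr(M\Gamma(\widehat S_\alpha))+c$. Take expectations, apply Lemma~\ref{lem:ridge}, and optimize over the majorant. This proves (i).

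\emph{Upper bound in (ii).} Let $(M,c)$ be a majorant on $\B$. Restricting to $M\succ0$ does not change the infimum defining $\varphi$. Let $\Pi$ be the nearest-point map onto $\B$ in the norm $\|z\|_M=(z^TMz)^{1/2}$. Since $\B$ is convex and contains $f_2$, we have $\|\Pi(u)-f_2\|_M\le\|u-f_2\|_M$ for all $u$. By Lemma~\ref{lem:ridge}, the rule $\hat h=g\circ\Pi\circ\widehat S_1$ satisfies
\[
\E D(\hat h)\le\Tr\bigl(M\,\E\Gamma(\widehat S_1)\bigr)+c\le4(\gamma+s^2/n)\Tr M+c .
\]
Now optimize over the majorant.

\emph{Lower bound, approximation term.} Take a law of $(z,z')$ on $\B\times\B$ such that $\E(z-z')(z-z')^T\preceq\gamma I$. Its midpoint pair belongs to $\cP(\gamma,s)$, with $S=I$. By \eqref{eq:midprop} and Lemma~\ref{lem:dual},
\begin{equation}\label{eq:approx}
\cE_n(\gamma,s)\ge\varphi(\gamma)/4 .
\end{equation}

\emph{Lower bound, estimation term.} Put $N=2n$ and $\tau=s^2/(24n)$. Suppose $0<v<\varphi(\tau)$, and take $z_i,z_i',e_i$ from Lemma~\ref{lem:select}. Let $u_i=(z_i+z_i')/2$, and let $\mathbf b_1,\dots,\mathbf b_N$ be the standard basis of $\R^N$. For $\sigma\in\{\pm1\}^N$, let $P_\sigma$ be the law of
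\[
f_1=\tfrac1{\sqrt2}(u_i,\mathbf b_i)\in\R^{d+N},\qquad f_2=u_i+\sigma_ie_i\in\{z_i,z_i'\},
\]
with $i$ uniform on $\{1,\dots,N\}$. Both vectors have norm at most one. Also $f_2=S_\sigma f_1$ for $S_\sigma=\sqrt2\,[\,I,\ \sigma_1e_1,\dots,\sigma_Ne_N]$, and
\[
\|S_\sigma\|^2=2\Bigl\|I+\sum_ie_ie_i^T\Bigr\|\le2+2\bigl(1+\sqrt{N\tau}\bigr)^2\le6+4N\tau=6+\frac{s^2}3\le s^2 .
\]
Hence $P_\sigma\in\cP(0,s)\subseteq\cP(\gamma,s)$.

Draw $\sigma$ uniformly, and condition on the training indices and the test index $i$. With probability $(1-1/N)^n\ge1/2$, the index $i$ is not a training index. In that case $\sigma_i$ is independent of the prediction $\hat h(f_1)$, so the conditional expected squared error is at least $w(z_i,z_i')/4\ge v/8$. Thus $\cE_n(\gamma,s)\ge v/16$. Letting $v\uparrow\varphi(\tau)$ and using \eqref{eq:scale},
\begin{equation}\label{eq:est}
\cE_n(\gamma,s)\ge\varphi(\tau)/16\ge\varphi(s^2/n)/384 .
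\end{equation}
This also holds if $\varphi(\tau)=0$. Finally, \eqref{eq:scale}, \eqref{eq:approx} and \eqref{eq:est} give $\varphi(\gamma+s^2/n)\le388\,\cE_n(\gamma,s)$.
\end{proof}

\begin{rem}
With $S=S_*$ and $\alpha=\sqrt n$, the bound in (i) tends to $\Phi(\Gamma_*)$, so a single learned linear stitcher attains \eqref{eq:main} in the limit for every head. The rule in (ii) adds a clipping step $\Pi$ that depends on the head.
\end{rem}

\begin{rem}
The rates in (ii) need not be parametric. Let $g(z)=\|Wz\|$, where $W$ has singular values $\nu_1\ge\nu_2\ge\cdots$ and right singular vectors $v_j$, and let $n<d$. The uniform law on the pairs $(v_j,0)$, $j\le n$, and the majorant $(\sum_{j\le n}\nu_j^2v_jv_j^T,\,4\nu_{n+1}^2)$ show that
\[
\frac1n\sum_{j\le n}\nu_j^2\le\varphi(1/n)\le\frac5n\sum_{j\le n}\nu_j^2 .
\]
For $\nu_j=j^{-p}$ with $0<p<1/2$, the minimax error $\cE_n(0,3)$ therefore has order $n^{-2p}$.
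\end{rem}

\subsection{Width-free bounds with kernel alignment}

Lemma~\ref{lem:ka} turns the preceding results into bounds in terms of $\eps=\|K_2\|\sqrt{1-A^2}$.

\begin{cor}\label{cor:ka}
\begin{enumerate}[label=(\roman*)]
\item Every majorant $(M,c)$ on $\R^d$ gives $\Dlin\le\eps\|M\|_F+c$.
\item If $f_2-S_*f_1$ is centered Gaussian and independent of $f_1$, then $\Dlin\le\kappa^2(2\sqrt t+\theta\sqrt d)\,\eps$.
\item If $\|f_1\|\le1$, then $\E D(g\circ\widehat S_1)\le4\,\Phi\bigl((\eps+a/n)I\bigr)$.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma~\ref{lem:ka} and Cauchy--Schwarz, $\Tr(M\Gamma_*)\le\eps\|M\|_F$, $\|\Gamma_*\|_{(t)}\le\sqrt t\,\eps$ and $\Tr\Gamma_*\le\sqrt d\,\eps$. Parts (i) and (ii) now follow from Theorem~\ref{thm:main}. For (iii), use the matrix $S$ of Lemma~\ref{lem:ka} in Theorem~\ref{thm:sample}(i).
\end{proof}

For the networks in \eqref{eq:path}, part (iii) gives the bound $4B^2(\eps+a/n)$, which involves no width. Part (ii) is width-free for all Lipschitz heads when $\theta=0$, and also for the Gaussian pairs of Theorem~\ref{thm:gauss} when $m\ge\sqrt d$.

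We now determine which heads admit a width-free bound for arbitrary bounded data. For $0<\delta\le1$, let $\omega(\delta)$ be the supremum of $\Dlin$ over all pairs with
\[
\|f_1\|,\|f_2\|\le1,\qquad a\le1,\qquad A^2\ge1-\delta^2 .
\]
The condition $a\le1$ constrains the scale of $f_1$, which $A$ ignores. It holds, for example, when $\|K_1\|=\|K_2\|$. Also let
\[
b_k=\inf_P\sup_{z\in\B}\|g(z)-g(Pz)\|^2,
\]
where $P$ ranges over orthogonal projections of rank at most $k$.

\begin{thm}\label{thm:ka}
For every head, every $0<\delta\le1$, every $\tau\ge0$ and every integer $k\ge0$,
\begin{equation}\label{eq:sand}
\tfrac18\varphi(\delta^2)\le\omega(\delta)\le\varphi(\delta),\qquad
b_k\le\varphi\Bigl(\frac1{k+1}\Bigr),\qquad \varphi(\tau)\le2\kappa^2k\tau+8b_k .
\end{equation}
Consequently, for a family $\cG$ of $\kappa$-Lipschitz heads with arbitrary input and output dimensions, the following are equivalent.
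\begin{enumerate}[label=(\roman*)]
\item Kernel alignment controls stitching: $\sup_{g\in\cG}\omega(\delta)\to0$ as $\delta\to0$.
\item Stitchers are uniformly learnable: $\sup_{g\in\cG}\cE_n(0,3)\to0$ as $n\to\infty$.
\item The heads are nearly low-dimensional: $\sup_{g\in\cG}b_k\to0$ as $k\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
A pair in the definition of $\omega(\delta)$ has $\|K_2\|\le1$, and hence $\eps\le\delta$. Lemma~\ref{lem:ka} gives $S$ with $\|S\|\le1$ and $\Gamma(S)\preceq\delta I$. Both $Sf_1$ and $f_2$ lie in $\B$, so $D(g\circ S)\le\varphi(\delta)$.

Conversely, take a finitely supported law $\pi$ on $\B\times\B$ with $\E_\pi(z-z')(z-z')^T\preceq\delta^2I$. Mix it in equal parts with the point mass at $(u,u)$, for a unit vector $u$, and form the midpoint pair \eqref{eq:mid}. By \eqref{eq:midprop},
\[
\Sigma_{1,2}=\Sigma_1,\qquad\Sigma_2-\Sigma_1=\Gamma(I)\preceq\tfrac18\delta^2I,\qquad\Dall\ge\tfrac18\E_\pi w .
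\]
Both $\Sigma_q$ dominate $uu^T/2$ and have trace at most one. Therefore $a=1$, $A=\|\Sigma_1\|_F/\|\Sigma_2\|_F$, and
\[
1-A^2=\frac{\Tr\bigl(\Gamma(I)(\Sigma_1+\Sigma_2)\bigr)}{\|\Sigma_2\|_F^2}\le\frac{\delta^2/4}{1/4}=\delta^2 .
\]
Taking the supremum over $\pi$ and using Lemma~\ref{lem:dual} gives $\omega(\delta)\ge\varphi(\delta^2)/8$.

To bound $b_k$ we may assume $k<d$, since otherwise $b_k=0$. Given a majorant $(M,c)$ on $\B$, let $P$ project onto the top $k$ eigenvectors of $M$. The next eigenvalue is at most $\Tr M/(k+1)$, so $w(z,Pz)\le\Tr M/(k+1)+c$ on $\B$. This gives $b_k\le\varphi(1/(k+1))$. In the other direction, suppose $P$ has rank at most $k$ and $w(z,Pz)\le b$ on $\B$. Then $\|g(z)-g(z')\|\le\kappa\|P(z-z')\|+2\sqrt b$ on $\B\times\B$, so $(2\kappa^2P,8b)$ is a majorant. This proves \eqref{eq:sand}.

By \eqref{eq:sand} and Theorem~\ref{thm:sample}(ii), each of (i), (ii) and (iii) is equivalent to $\sup_{g\in\cG}\varphi(\tau)\to0$ as $\tau\to0$.
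\end{proof}

\begin{rem}
\citet{insulla} observe that alignment is a stronger notion of similarity than stitching. Theorem~\ref{thm:ka} says when this remains true uniformly in the width. It fails for the scalar head $g(z)=\|z\|$, which has $b_{d-1}=1$ and hence $\omega(d^{-1/2})\ge1/8$. The proof bounds $\Dall$ from below, so nonlinear stitchers do not repair this failure.
\end{rem}

\section{Conclusion}\label{sec:conc}

We replaced the trace bound on the stitching error by one that is optimal, within a factor of four, for each head over arbitrary data and for each centered Gaussian pair over arbitrary Lipschitz heads. The sensitivity profile also gives the minimax error of learning a stitcher, and it decides whether kernel alignment is informative at large width. Two questions remain. The two sides of our estimate for $\omega$ are only polynomially related. Also, although every majorant gives a valid bound, we do not provide an efficient way to find the best one for a deep network.

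\begin{thebibliography}{99}

\bibitem[Almud\'evar and Ortega(2026)]{almudevar}
Almud\'evar, A. and Ortega, A. (2026). Bridging functional and representational similarity via usable information. arXiv:2601.21568.

\bibitem[Bansal et~al.(2021)]{bansal}
Bansal, Y., Nakkiran, P., and Barak, B. (2021). Revisiting model stitching to compare neural representations. In \emph{NeurIPS}.

\bibitem[Boix-Adser\`a et~al.(2022)]{gulp}
Boix-Adser\`a, E., Lawrence, H., Stepaniants, G., and Rigollet, P. (2022). GULP: a prediction-based metric between representations. In \emph{NeurIPS}.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chen and Zheng(2012)]{chen}
Chen, D. and Zheng, B. (2012). Lipschitz $p$-integral operators and Lipschitz $p$-nuclear operators. \emph{Nonlinear Analysis}, 75.

\bibitem[Cristianini et~al.(2001)]{cristianini}
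Cristianini, N., Shawe-Taylor, J., Elisseeff, A., and Kandola, J. (2001). On kernel-target alignment. In \emph{NeurIPS}.

\bibitem[Csisz\'arik et~al.(2021)]{csiszarik}
Csisz\'arik, A., K\H{o}r\"osi-Szab\'o, P., Matszangosz, \'A., Papp, G., and Varga, D. (2021). Similarity and matching of neural network representations. In \emph{NeurIPS}.

\bibitem[Douglas(1966)]{douglas}
Douglas, R.~G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17:413--415.

\bibitem[Farmer and Johnson(2009)]{farmer}
Farmer, J.~D. and Johnson, W.~B. (2009). Lipschitz $p$-summing operators. \emph{Proc. Amer. Math. Soc.}, 137:2989--2995.

\bibitem[Harvey et~al.(2024)]{harvey}
Harvey, S.~E., Lipshutz, D., and Williams, A.~H. (2024). What representational similarity measures imply about decodable information. arXiv:2411.08197.

\bibitem[Huh et~al.(2024)]{huh}
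Huh, M., Cheung, B., Wang, T., and Isola, P. (2024). Position: The Platonic representation hypothesis. In \emph{ICML}.

\bibitem[Insulla et~al.(2025)]{insulla}
Insulla, F., Huang, S., and Rosasco, L. (2025). Towards a learning theory of representation alignment. arXiv:2502.14047.

\bibitem[Isii(1962)]{isii}
Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. \emph{Ann. Inst. Statist. Math.}, 14:185--197.

\bibitem[Kornblith et~al.(2019)]{kornblith}
Kornblith, S., Norouzi, M., Lee, H., and Hinton, G. (2019). Similarity of neural network representations revisited. In \emph{ICML}.

\bibitem[Lenc and Vedaldi(2015)]{lenc}
Lenc, K. and Vedaldi, A. (2015). Understanding image representations by measuring their equivariance and equivalence. In \emph{CVPR}.

\bibitem[Magen and Shamir(2023)]{magen}
Magen, R. and Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.

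\bibitem[Marcus et~al.(2015)]{mss}
Marcus, A.~W., Spielman, D.~A., and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Annals of Mathematics}, 182:327--350.

\bibitem[Maystre et~al.(2025)]{maystre}
Maystre, L., Ortega Gonzalez, A., Park, C., Dolga, R., Berariu, T., Zhao, Y., and Ciosek, K. (2025). When embedding models meet: Procrustes bounds and applications. arXiv:2510.13406.

\bibitem[Zahm et~al.(2020)]{zahm}
Zahm, O., Constantine, P.~G., Prieur, C., and Marzouk, Y.~M. (2020). Gradient-based dimension reduction of multivariate vector-valued functions. \emph{SIAM J. Sci. Comput.}, 42(1).

\bibitem[Zhang(2003)]{zhang}
Zhang, T. (2003). Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15(6).

\end{thebibliography}

\section{Appendix}

\subsection{Results used from the literature}

\paragraph{Factorization \citep{douglas}}
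If $X$ and $Y$ are bounded operators between Hilbert spaces, with the same target, and $XX^*\preceq YY^*$, then $X=YC$ for some $C$ with $\|C\|\le1$.

\paragraph{Sums of rank-one matrices \citep[Theorem 1.4]{mss}}
Let $\eta>0$, and let $v_1,\dots,v_N$ be independent, finitely supported random vectors with $\sum_i\E v_iv_i^T=I$ and $\E\|v_i\|^2\le\eta$ for all $i$. Then $\|\sum_iv_iv_i^T\|\le(1+\sqrt\eta)^2$ with positive probability.

The conclusion also holds if $\sum_i\E v_iv_i^T\preceq I$. Indeed, write the difference as a finite sum of matrices $uu^T$ with $\|u\|^2\le\eta$, and append these vectors $u$ as deterministic terms.

\subsection{Additional proofs}

We begin with the two bounds on residual covariances in terms of $\eps$.

\begin{proof}[Proof of Lemma~\ref{lem:ka}]
Let $L^2$ be the space of square-integrable functions of $(x_1,x_2)$. Define $F_q:\R^{d_q}\to L^2$ by $F_qv=\langle v,f_q\rangle$. Then $L_q=F_qF_q^*$ is the integral operator with kernel $K_q$, so $\|L_2-aL_1\|_{\mathrm{HS}}=\eps$. Moreover,
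\[
\Gamma(S)=(F_2-F_1S^T)^*(F_2-F_1S^T).
\]
Let $Q$ be the orthogonal projection onto the orthogonal complement of the range of $F_1$. Then $\Gamma_*=F_2^*QF_2$. This matrix has the same nonzero eigenvalues as $QL_2Q=Q(L_2-aL_1)Q$. Hence $\|\Gamma_*\|_F\le\eps$.

The operator norm of $L_2-aL_1$ is also at most $\eps$. So $F_2F_2^*\preceq YY^*$, where $Y=[\sqrt aF_1,\ \sqrt\eps I]$ maps $\R^{d_1}\oplus L^2$ to $L^2$. The factorization theorem gives $F_2=\sqrt aF_1C_1+\sqrt\eps C_2$ with $\|C_1\|,\|C_2\|\le1$. For $S=\sqrt aC_1^T$ we obtain $\|S\|^2\le a$ and $\Gamma(S)=\eps C_2^*C_2\preceq\eps I$.
\end{proof}

Next comes the dual formula for the profile.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Call the supremum $\Psi(\Gamma)$. Integrating a majorant shows $0\le\Psi\le\Phi_\cZ$. Mixing laws shows that $\Psi$ is concave on the positive semidefinite cone.

Suppose first that $\Gamma\succ0$. Then $\Gamma$ is interior to the cone, so $\Psi$ has a supergradient there. That is, there is a symmetric $M$ with
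\[
\Psi(X)\le\Tr(MX)+c\quad\text{for all }X\succeq0,\qquad c=\Psi(\Gamma)-\Tr(M\Gamma).
\]
Since $\Psi\ge0$, taking $X=0$ gives $c\ge0$, and taking large multiples of any $X\succeq0$ gives $M\succeq0$. The point mass at $(z,z')$ shows that
\[
w(z,z')\le\Psi\bigl((z-z')(z-z')^T\bigr)\le(z-z')^TM(z-z')+c .
\]
Thus $(M,c)$ is a majorant, and $\Phi_\cZ(\Gamma)\le\Psi(\Gamma)$.

For singular $\Gamma$ and $\eta>0$, we have $\Phi_\cZ(\Gamma)\le\Phi_\cZ(\Gamma+\eta I)=\Psi(\Gamma+\eta I)$. It remains to show that $\lim_{\eta\downarrow0}\Psi(\Gamma+\eta I)\le\Psi(\Gamma)$.

If $\cZ=\B$, the attainable values of $\bigl(\E(z-z')(z-z')^T,\ \E w\bigr)$ form the convex hull of a compact set in finite dimension. This hull is compact, so the claim follows by passing to a convergent subsequence of maximizers.

If $\cZ=\R^d$, take a law that is feasible for $\Gamma+\eta I$. Replace $z$ by $\tilde z=z'+C(z-z')$, where $C=\Gamma^{1/2}(\Gamma+\eta I)^{-1/2}$. The new law is feasible for $\Gamma$, and
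\[
\E\|z-\tilde z\|^2\le\Tr\Bigl[\bigl((\Gamma+\eta I)^{1/2}-\Gamma^{1/2}\bigr)^2\Bigr]\le d\eta .
\]
Minkowski's inequality gives $\Psi(\Gamma+\eta I)^{1/2}\le\Psi(\Gamma)^{1/2}+\kappa\sqrt{d\eta}$, which proves the claim.
\end{proof}

For the selection lemma, the difficulty is that the law from Lemma~\ref{lem:dual} may owe its value to rare pairs. We correct this by subdividing those pairs and giving them more weight.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
By Lemma~\ref{lem:dual}, there are finitely many pairs in $\B\times\B$, with probabilities $p_j$, differences $\Delta_j$ and values $w_j$ of $w$, such that
\[
\sum_jp_j\Delta_j\Delta_j^T\preceq\tau I,\qquad\sum_jp_jw_j\ge v .
\]
Let $J=\{j:w_j\ge v/2\}$, so that $\sum_{j\in J}p_jw_j\ge v/2$. For $j\in J$ put $k_j=\lfloor\sqrt{2w_j/v}\rfloor\ge1$. Then
\[
\frac{w_j}{2v}\le k_j^2\le\frac{2w_j}v,\qquad Z:=\sum_{j\in J}p_jk_j^2\ge\frac14 .
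\]
Cut the segment joining the $j$-th pair into $k_j$ equal pieces. By the triangle inequality, the endpoints of some piece have $w\ge w_j/k_j^2\ge v/2$. These endpoints lie in $\B$ by convexity.

Choose that piece with probability $p_jk_j^2/Z$, and let $e=\Delta_j/(2k_j)$ be half the difference of its endpoints. Then $\|e\|\le1$ and
\[
\E ee^T=\frac1{4Z}\sum_{j\in J}p_j\Delta_j\Delta_j^T\preceq\tau I .
\]
Draw $N$ pieces independently, and apply the theorem of \citet{mss} to $v_i=e_i/\sqrt{N\tau}$ with $\eta=1/(N\tau)$. Some outcome satisfies
\[
\Bigl\|\sum_ie_ie_i^T\Bigr\|\le N\tau\bigl(1+(N\tau)^{-1/2}\bigr)^2=\bigl(1+\sqrt{N\tau}\bigr)^2 .
\]
Every piece that can be drawn has $w\ge v/2$, so this outcome has both required properties.
\end{proof}

Finally, we prove the bound for the ridge stitcher.

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Fix $v\in\R^d$. Draw $n+1$ independent pairs, and write $X_i=f_1^i$ and $Y_i=\langle v,f_2^i\rangle$. Let $\hat\beta$ minimize
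\[
\sum_{i=1}^{n+1}(Y_i-\langle\beta,X_i\rangle)^2+\alpha\|\beta\|^2,
\]
and let $\hat\beta^{(i)}$ be the minimizer when the $i$-th pair is left out. Then $\hat\beta^{(n+1)}=\widehat S_\alpha^Tv$. Put $G_i=\alpha I+\sum_{j\ne i}X_jX_j^T$. Subtracting the two normal equations gives $G_i(\hat\beta-\hat\beta^{(i)})=X_i(Y_i-\langle\hat\beta,X_i\rangle)$. Therefore
\[
Y_i-\langle\hat\beta^{(i)},X_i\rangle=\bigl(1+X_i^TG_i^{-1}X_i\bigr)\bigl(Y_i-\langle\hat\beta,X_i\rangle\bigr),\qquad 0\le X_i^TG_i^{-1}X_i\le\frac1\alpha .
\]
Square, sum over $i$, and compare the objective at $\hat\beta$ with its value at $S^Tv$:
\[
\sum_{i=1}^{n+1}\bigl(Y_i-\langle\hat\beta^{(i)},X_i\rangle\bigr)^2
\le\Bigl(1+\frac1\alpha\Bigr)^2\Bigl(\sum_{i=1}^{n+1}\bigl(Y_i-\langle S^Tv,X_i\rangle\bigr)^2+\alpha\|S^Tv\|^2\Bigr).
\]
By exchangeability, the left side has expectation $(n+1)\,v^T\E\Gamma(\widehat S_\alpha)v$. The sum on the right has expectation $(n+1)\,v^T\Gamma(S)v$. Dividing by $n+1$ proves the lemma, since $v$ was arbitrary.
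\end{proof}

\end{document}
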